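# On the number of iterations of value oriented procedures for rapidly mixing Markov decision processes

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction

In this paper we determine how much the extra evaluation steps of a value oriented procedure (modified policy iteration) can delay its termination when the process mixes rapidly.

The process has states $S=\{1,\dots,N\}$ and finite action sets $K(i)$. Action $k$ in state $i$ earns $r^k(i)$, and the next state is drawn from the *row* $p_i^k=(p_{ij}^k)_{j\in S}$. The discount factor is $\beta\in(0,1]$, where $\beta=1$ stands for the average reward criterion. For a memoryless decision rule $D$ put $L^Dv=r^D+\beta P^Dv$, and let $Uv=\max_D L^Dv$. The value oriented procedure is

$$v_{n+1}=(L^{D_n})^{\lambda_n}v_n,\qquad\text{where } L^{D_n}v_n=Uv_n \text{ and } \lambda_n\in\mathbb N. \tag{0.1}$$

For $\lambda_n\equiv\lambda$ this iterates the operator $U_\tau^{(\lambda)}$ of Wessels and van Nunen [1] with stopping time $\tau\equiv1$. For $\lambda=1$ it is ordinary successive approximation.

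Two results of [1] lead to our question. The first says that, for $\beta<1$ and $Uv_0\ge v_0$, the iterates for any $\lambda$ lie between those for $\lambda=1$ and the optimal return $v^*$. So the extra steps seem harmless. The second provides, following MacQueen [2], the bounds by which the procedure is stopped:

$$v_n+\frac{\min(Uv_n-v_n)}{1-\beta}\,e\;\le\; v^{D_n}\le v^*\le\; v_n+\frac{\max(Uv_n-v_n)}{1-\beta}\,e .$$

Here $e$ is the vector of ones and $v^D$ is the return of $D$. For $\beta=1$ the same minimum and maximum enclose the optimal gain [3]. Termination is therefore governed by

$$w_n:=\operatorname{sp}(Uv_n-v_n),\qquad \operatorname{sp}x:=\max x-\min x .$$

The first result does not compare these spans. *Does a value oriented procedure also stop as early as the ordinary one?*

We study this under Hajnal's mixing condition [4]: any two rows have a common part of mass at least $q=1-\delta>0$. For $\lambda=1$ one then has $w_n\le\delta^nw_0$, whatever $N$ and $\beta$ are ([5], § 6.6). For $\lambda>1$ the earlier results known to us are of three kinds.

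- The estimates in [5]–[8] have rate $\beta$ and become void as $\beta\to1$.
- If *all* rows have one common part of mass $q$, the problem is equivalent to one with discount factor $\beta\delta$ ([9], [10]). Pairwise overlap does not provide such a part.
- For $\beta=1$, van der Wal [11] proves convergence under assumptions on the chain structure and strong aperiodicity ($p_{ii}^k>0$ for all $i,k$). See [12] for a risk sensitive version.

We show that for fixed $\delta\in(\frac12,1)$ the worst-case number of iterations needed to reduce $w_n$ by a fixed factor (at least 5) is

$$H=\min\Big\{\frac1{(1-\delta)^{\lambda}},\ \frac1{1-\beta}\Big\},$$

up to powers of $\log H$. So every finite $\lambda$ gives geometric convergence at a rate independent of $N$, of the number of actions and of $\beta$, with no assumption of strong aperiodicity. But each further evaluation step can multiply the number of iterations by about $1/(1-\delta)$, until the advantage of mixing is lost.

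In § 1 we state the result and give some elementary estimates, which also show that there is no such slowdown for $\delta<\frac12$. In § 2 we prove the upper bound, and in § 3 we construct problems that attain it. The construction shares the use of a binary counter with the lower bounds for Howard's algorithm in [13]–[15], and the simulation of logical gates with [16]. Its particular task is to keep the rows overlapping and to tolerate an evaluation that is cut off after $\lambda$ steps. In § 4 we indicate extensions and what remains open.

## § 1. The worst-case number of iterations

**Definition 1.1.** For $0<\delta<1$ and $q:=1-\delta$, let $\mathcal P(\delta)$ be the class of finite problems in which

$$\sum_j\min(p_j,p'_j)\ge q\qquad\text{for any two rows } p,p'.$$

The rows may belong to the same state or to different states.

**Definition 1.2.** $T(\lambda,\beta,\delta,\varepsilon)$ is the least $n_0$ such that (0.1) with $\lambda_n\equiv\lambda$ satisfies $w_n\le\varepsilon w_0$ for all $n\ge n_0$. This is required for all problems in $\mathcal P(\delta)$ with discount factor $\beta$, all $v_0$, and all choices among maximizing rules.

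**Notations.** Positive constants $c$ and $C$ depend on $\delta$ only and may change from line to line. We read $1/(1-\beta)$ as $\infty$ if $\beta=1$.

**Theorem 1.1.** *Let $\frac12<\delta<1$, $\lambda\in\mathbb N$, $0<\beta\le1$ and $0<\varepsilon\le\frac15$. With $H=\min\{q^{-\lambda},(1-\beta)^{-1}\}$ we have*

$$\frac{c\,H}{(1+\log H)^4}\;\le\;T(\lambda,\beta,\delta,\varepsilon)\;\le\;C\,H\,(1+\log H)^C\log\frac1\varepsilon .$$

The proof is completed at the end of § 3.

In $\mathcal P(\delta)$ we have $|(p-p')x|\le\delta\operatorname{sp}x$ for any two rows. Hence $P^D$, $L^D$ and $U$ contract the span of differences by the factor $\delta$. The next normalization is standard (cf. [10]).

**Lemma 1.1.** *In proving upper bounds for $w_n$ that are independent of $\beta$, we may assume $\beta=1$ and $U0=0$.*

**Proof.** Replace each row $p$ by $\beta p+(1-\beta)[1]$, where $[j]$ is the point mass at $j$, and replace $\beta$ by 1. The new problem is in $\mathcal P(\delta)$. The iterates change only by multiples of $e$, so the maximizing rules and the $w_n$ are unchanged.

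Banach's theorem on $\mathbb R^N/\mathbb Re$ now gives $h$ and $g$ with $Uh=h+ge$. Replace $r^k(i)$ by $r^k(i)+p_i^kh-h(i)-g$ and $v_0$ by $v_0-h$. Again the maximizing rules and the $w_n$ are unchanged. ∎

In a normalized problem all rewards are nonpositive, and some rule $D^*$ has $r^{D^*}=0$. Hence $\min v\le Uv(i)\le\max v$ for all $i$, and $\min(Uv-v)\le0\le\max(Uv-v)$. Put

$$s_n:=\operatorname{sp}v_n,\qquad G_n:=-\min(Uv_n-v_n).$$

Since $\operatorname{sp}Uv_n\le\delta s_n$, we have

$$0\le G_n\le w_n,\qquad q\,s_n\le w_n\le2s_n. \tag{1.1}$$

**Lemma 1.2.** *For a problem in $\mathcal P(\delta)$ and arbitrary $\lambda_n\in\mathbb N$:*

a) *if $\beta<1$, then $w_n\le\beta^nw_0/(1-\beta)$;*

b) *if $\delta<\frac12$, then $w_n\le4(\delta/q)^nw_0$.*

**Proof.** a) Adding a multiple of $e$ to $v_0$, we may assume $\min(Uv_0-v_0)=0$. By monotonicity, as in Theorem 2.1 of [1], we get $U^nv_0\le v_n\le Uv_n\le v^*$. So

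$$w_n\le\|v^*-U^nv_0\|_\infty\le\beta^nw_0/(1-\beta).$$

b) Normalize. Since $D_n$ is maximizing, $0\le-r^{D_n}\le(P^{D_n}-P^{D^*})v_n\le\delta s_ne$. Hence $\operatorname{sp}L^{D_n}x\le\delta s_n+\delta\operatorname{sp}x$ for every $x$. The inequality $\operatorname{sp}x\le(\delta/q)s_n$ holds for $x=Uv_n$ and is thus preserved by $L^{D_n}$. So $s_{n+1}\le(\delta/q)s_n$, and (1.1) gives the assertion. ∎

## § 2. The upper bound

**Theorem 2.1.** *Let $\frac12\le\delta<1$, $0<\beta\le1$ and $0<\varepsilon\le1$. For every problem in $\mathcal P(\delta)$, every $v_0$ and every choice of numbers $\lambda_n\le\lambda$,*

$$w_n\le\varepsilon w_0\qquad\text{whenever}\qquad n\ge C\lambda^Cq^{-\lambda}\log(2/\varepsilon).$$

The idea is as follows. If the lower bound $-G_n$ hardly improves, then at each single step some state is almost at rest. By the overlap of the rows, these short periods of rest can be joined into long ones. But no state can rest for long, because the iterates dominate those of ordinary successive approximation.

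Throughout this section the problem is normalized. Fix an integer $M$, to be chosen later. Put $t_0=0$, $t_{n+1}=t_n+\lambda_n$, and let $I_n$ be the interval of integers $[t_n,t_{n+1})$. Define

$$y_0=v_0,\qquad y_{t+1}=L^{D_n}y_t+G_0e\quad(t\in I_n),\qquad d_t=y_{t+1}-y_t .$$

Then $y_{t_n}=v_n+t_nG_0e$. For $t\in I_n$ we have

$$d_{t+1}\ge P^{D_n}d_t. \tag{2.1}$$

Indeed, equality holds if $t+1\in I_n$, and otherwise step $t+1$ is a maximization. For the same reason,

$$y_{t_j+1}-y_{t+1}\ge P^{D_n}(y_{t_j}-y_t)\qquad(t\in I_n,\ j>n). \tag{2.2}$$

By (2.1), $\min d_t$ is nondecreasing in $t$. Also $\min d_{t_n}=G_0-G_n$. So all $d_t$ are nonnegative, $G_n$ is nonincreasing, and

$$\min d_t\le\zeta:=G_0-G_M\qquad(t\le t_M).$$

**Definition 2.1.** For a finite set $A$ of times, put $d(A)=\sum_{t\in A}d_t$ and

$$\mu(A):=\min_i d(A)(i),\qquad \rho(A):=\min_{i,k}\,p_i^k\,d(A).$$

Both quantities are nondecreasing in $A$, and $\mu(A)\le\rho(A)$. We write $A+1=\{t+1:t\in A\}$.

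**Lemma 2.1.**

a) *$\rho(A)\le\mu(A+1)$ if $A\subset I_n$ for some $n$, and also if $A=[t,t_j)$ for some $t$ and $j$. In particular $\rho(\{t\})\le\zeta$ for $t<t_M$.*

b) *$q\,\mu(A\cup B)\le\rho(A)+\rho(B)$.*

c) *Let $Q=\lceil2/q\rceil$, and let $A_1,\dots,A_Q$ satisfy $A_a\cup A_b\supset A$ whenever $a\ne b$. Then for every $B$,*

$$\mu(A\cup B)\le Q^2\big(\rho(B)+\max_a\rho(A_a)\big).$$

**Proof.** Part a) follows from (2.1) and (2.2).

For b), let the rows $p$ and $p'$ attain $\rho(A)$ and $\rho(B)$. Their componentwise minimum $p\wedge p'$ has mass at least $q$, and $(p\wedge p')\,d(A\cup B)\le\rho(A)+\rho(B)$.

For c), let $p$ attain $\rho(B)$, let $p_a$ attain $\rho(A_a)$, and put $u_a=p\wedge p_a$. Componentwise,

$$\sum_au_a-\sum_{a<b}u_a\wedge u_b\le\max_au_a\le p .$$

So the vectors $u_a\wedge u_b$ $(a<b)$ have total mass at least $Qq-1\ge1$. One of them has mass at least $2/Q^2$. For this one,

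$$(u_a\wedge u_b)\,d(A\cup B)\le\rho(B)+\rho(A_a)+\rho(A_b),$$

which gives the assertion. ∎

We will twice use the following fact. Since $1+q/\delta=1/\delta\le2$,

$$x_{j+1}\le(x_j+\zeta)/q\ \text{ for all } j\qquad\text{implies}\qquad x_j\le q^{-j}(x_0+2\zeta). \tag{2.3}$$

Joining the steps of an iteration one at a time would thus cost a factor $q^{-\lambda}$. The next lemma shows that a polynomial factor suffices. This is what makes the exponent in Theorem 2.1 sharp.

**Lemma 2.2.** *If $n+1<M$, then $\rho(I_n)\le C\lambda^C\zeta$.*

**Proof.** Write $b=t_{n+1}$ and $J=\lceil\log_2\lambda\rceil$.

We first show that $\rho(A)\le(2/q)^j\zeta$ for every interval $A=[t,t')\subset I_n$ with $t'-t\le2^j$ and $t'+j\le b$. For $j=0$ this is Lemma 2.1a. For $j\ge1$, the set $A+1$ is the union of two intervals that satisfy the conditions for $j-1$. Lemma 2.1a,b gives the induction step.

Now consider $I_n$ with a hole of length at most $J$ in position $j$:

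$$B_j:=I_n\setminus[\,b-J-j,\ b-j\,)\qquad(j\ge0).$$

We have just shown that $\rho(B_0)\le(2/q)^J\zeta$. Since $B_{j+1}+1\subset B_j\cup\{b\}$, Lemma 2.1a,b gives

$$\rho(B_{j+1})\le\mu(B_j\cup\{b\})\le(\rho(B_j)+\zeta)/q .$$

By (2.3), $\rho(B_j)\le q^{-QJ}\big((2/q)^J+2\big)\zeta\le C\lambda^C\zeta$ for all $j\le QJ$.

The sets $B_0,B_J,\dots,B_{(Q-1)J}$ have disjoint holes, so any two of them cover $I_n$. Lemma 2.1c with $B=\{b\}$ gives $\mu(I_n\cup\{b\})\le C\lambda^C\zeta$. Finally, $\rho(I_n)\le\mu(I_n+1)\le\mu(I_n\cup\{b\})$. ∎

**Lemma 2.3.** *Put $\rho_{n,j}=\rho([t_n,t_{n+j}))$. There is a number $K_0$, depending only on $\lambda$ and $\delta$, with $1\le K_0\le C\lambda^Cq^{-\lambda}$, such that for all integers $k\ge0$*

$$\rho_{n,\,2^k+1}\le(2/q)^kK_0\,\zeta\qquad\text{whenever}\quad n+2^k+k+1<M .$$

**Proof.** For $k=0$, put $x_j=\rho([t_{n+1}-j,\,t_{n+2}))$ for $0\le j\le\lambda_n$. Lemma 2.1a,b gives

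$$x_{j+1}\le\mu([t_{n+1}-j,\,t_{n+2}+1))\le(x_j+\zeta)/q .$$

Now apply (2.3), with $x_0$ bounded by Lemma 2.2.

For the induction step, Lemma 2.1a,b gives

$$\rho_{n,2l-1}\le\mu([t_n,t_{n+2l}))\le(\rho_{n,l}+\rho_{n+l,l})/q .$$

Take $l=2^k+1$, so that $2l-1=2^{k+1}+1$. ∎

**Lemma 2.4.**

a) *$\mu([0,t_{j+1}))\ge G_0-\delta^js_0$ for all $j\ge0$.*

b) *$s_{n+1}\le\delta s_n+\lambda G_n$ for all $n\ge0$.*

**Proof.** a) We have $y_{t_{n+1}}\ge y_{t_n+1}=Uy_{t_n}+G_0e$. Hence

$$y_{t_{j+1}}-y_0\ge\sum_{i=0}^{j}\big(U^{i+1}v_0-U^iv_0+G_0e\big).$$

Each term is nonnegative, since $Uv_0\ge v_0-G_0e$ and $U$ is monotone. The last term is at least $(G_0-\operatorname{sp}U^jv_0)e$, and $\operatorname{sp}U^jv_0\le\delta^js_0$.

b) It suffices to take $n=0$. The rewards are nonpositive, so $\max v_1\le\max v_0$. Further, $\max Uv_0\ge\max v_0-G_0$ and $\operatorname{sp}Uv_0\le\delta s_0$. Finally, $y_{t_1}\ge y_1$ means $v_1\ge Uv_0-(\lambda_0-1)G_0e$. Together these give $\min v_1\ge\max v_0-\delta s_0-\lambda G_0$. ∎

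**Proof of Theorem 2.1.** Let $k$ be the least nonnegative integer with $\delta^{2^k}\le q/(8\lambda)$, and put

$$M=2^k+k+2,\qquad K=(2/q)^kK_0,\qquad\theta=\frac q{2\lambda K}.$$

Then $M\le C\lambda$, $K\le C\lambda^Cq^{-\lambda}$ and $\log(4/\theta)\le C\lambda$. Lemmas 2.3 and 2.4a give

$$G_0-\delta^{2^k}s_0\le\rho_{0,\,2^k+1}\le K(G_0-G_M),$$

so that $G_M\le(1-1/K)G_0+\theta s_0/4$. Since $G_n$ is nonincreasing, Lemma 2.4b gives

$$s_{n+j}\le\delta^js_n+\lambda G_n/q. \tag{2.4}$$

For $\Phi_n:=G_n+\theta s_n$ we obtain

$$\Phi_M\le\Big(1-\frac1{2K}\Big)G_0+\frac38\,\theta s_0\le\Big(1-\frac1{2K}\Big)\Phi_0 .$$

The same argument applies to every block of $M$ iterations. By (2.4), $s_{n+j}\le\Phi_n/\theta$ for all $j\ge0$. By (1.1), $\Phi_0\le2w_0$. Therefore

$$w_n\le2s_n\le\frac4\theta\Big(1-\frac1{2K}\Big)^{\lfloor n/M\rfloor}w_0 .$$

This is at most $\varepsilon w_0$ once $n\ge M\big(1+2K\log(4/(\theta\varepsilon))\big)$. ∎

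## § 3. The lower bound

**Theorem 3.1.** *Let $\frac12<\delta<1$, let the integer $\ell$ be sufficiently large in terms of $\delta$, and let $1-q^\ell\le\beta\le1$. There is a problem in $\mathcal P(\delta)$ with at most $C\ell$ states, at most two actions per state and rewards in $[0,8]$, which has the following property. If $v_0=0$ and all $\lambda_n\ge\ell$, then for all $n\le c\,q^{-\ell}\ell^{-4}$:*

a) *the maximizing rule $D_n$ is unique, and $1\le w_n\le4$;*

b) *$v^*-v^{D_n}\ge0.4\,e/(1-\beta)$ if $\beta<1$, and the gain of $D_n$ is at least $0.4$ below the optimum if $\beta=1$.*

The rewards are nonnegative and $v_0=0$, exactly as in Theorem 2.1 of [1]. On the same problem $\lambda=1$ gives $w_n\le4\delta^n$. Part b) shows that the delay is not a defect of the bounds, since the decision rules themselves are poor.

The problem contains three *clock* states, which take turns in choosing a poor action. Each turn is decided by a near tie. The clock drives a binary counter, and the counter makes the next turn slightly more attractive than the last.

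### The counter

Let $m\ge2$. For an integer $\nu$, let $\nu_0,\dots,\nu_{m-1}$ be the binary digits of $\nu\bmod2^m$. Let $\nu_j^*=\nu_0\cdots\nu_{j-1}$ be the carry into digit $j$, with $\nu_0^*=1$.

For $0\le j<m$ we introduce the following *gates*. A gate of level $s$ has *phase* $s\bmod3$. It can *fire* only at the times $3\nu+s$ $(\nu\in\mathbb Z)$, and it does so under the condition in the third column.

| gate | level | fires if and only if | inputs |
|---|---|---|---|
| $X_j^0$ | 0 | $\nu_j=1$ | $Z_j^{00},\ Z_j^{11}$ |
| $\bar X_j^0$ | 0 | $\nu_j=0$ | $Z_j^{01},\ Z_j^{10}$ |
| $X_j^s$ $(1\le s\le4)$ | $s$ | $\nu_j=1$ | $\bar X_j^{s-1}$ |
| $\bar X_j^s$ $(1\le s\le4)$ | $s$ | $\nu_j=0$ | $X_j^{s-1}$ |
| $Y_j$ | 1 | $\nu_j^*=1$ | $\bar X_0^0,\dots,\bar X_{j-1}^0$ |
| $Z_j^{bb'}$ $(b,b'\in\{0,1\})$ | 2 | $\nu_j=b$ and $\nu_j^*=b'$ | see below |
| $F_j^s$ $(2\le s\le4)$ | $s-1$ | $\nu_j=0$ | $X_j^{s-2}$ |

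The gate $Z_j^{bb'}$ has the input $X_j^1$ if $b=0$, and $\bar X_j^1$ if $b=1$. In addition it has the input $Y_j$ if $b'=0$, and the inputs $\bar X_0^1,\dots,\bar X_{j-1}^1$ if $b'=1$.

Digit $j$ of $\nu+1$ equals 1 exactly when $\nu_j\ne\nu_j^*$. With this, inspection of the table gives:

> (∗) A gate fires at time $t+1$ if and only if its phase is $t+1\bmod 3$ and none of its inputs fires at time $t$.

A gate has at most $m$ inputs, all of the preceding phase. No $F_j^s$ is an input.

### The decision problem

Put

$$\eta=\frac1\ell,\qquad p=q+3\eta,\qquad\alpha=\frac{\eta^2}{4m},\qquad\kappa=\frac{\eta^3}{3m2^m}.$$

In this section $p$ is a number. We take $\ell$ so large that $p\le\frac12$ and $\eta\le q/10$.

The $21m+6$ states form three blocks $S_a$, with indices read modulo 3. Let $s=s(a)\in\{2,3,4\}$ be congruent to $a$. Block $S_a$ consists of:

- a clock state $c_a$ and a reference state $o_a$;
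- the gates $X,\bar X,Y,Z$ of phase $a$;
- the gates $F_j^s$ and the *readers* $R_j^s$, for $0\le j<m$.

We call $\bar X_j^s$ and $F_j^s$ the two gates of $R_j^s$. Both lie in $S_a$.

Every state of $S_a$ has a *standard* action, with reward $1+s(a)\kappa$ and row

$$\pi_a=(1-p)[c_{a-1}]+(p-2\eta)[c_a]+\eta[o_a]+\frac\eta m\sum_j[R_j^s].$$

Every state other than the $o_a$ also has a *special* action:

| state in $S_a$ | row | reward |
|---|---|---|
| $c_a$ | $\pi_{a+1}$ | $s(a+1)\kappa$ |
| gate $\Gamma$ of phase $\phi$ | $\pi_a+\eta(\sigma_\Gamma-[c_\phi])$ | $1+s(a)\kappa+\alpha-2\eta$ |
| $R_j^s$ | $\pi_a+\eta\big(\frac12[\bar X_j^s]+\frac12[F_j^s]-[o_a]\big)$ | $1+s(a)\kappa+\eta^22^{j-m}$ |

Here $\sigma_\Gamma$ is the uniform distribution on the inputs of $\Gamma$. For $Y_0$, which has no inputs, it is $[o_{\phi-1}]$. Thus $\sigma_\Gamma$ is always concentrated on $S_{\phi-1}$.

Since $\phi\in\{a,a-1\}$, all rows are probability vectors. A row built on $\pi_a$ has mass at least $p-3\eta=q$ on each of $c_a$ and $c_{a-1}$. Any two such pairs of clock states meet, so the problem is in $\mathcal P(\delta)$.

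**Definition 3.1.** The rule $E_t$ takes the special action exactly

- at $c_{t+1}$,
- at the gates that fire at time $t$, and
- at the readers neither of whose gates fires at time $t-1$.

Let $h_t,g_t$ solve $h_t+g_te=r^{E_t}+P^{E_t}h_t$ with $h_t(c_{t-1})=-1$. The solution exists and is unique by span contraction. For a state $i$ with two actions, let $A(i)$ be the value of $r^k(i)+p_i^kh_t$ for the special action minus its value for the standard action.

**Lemma 3.1.** *Let $3\le t\le3\cdot2^m+1$. Then $g_t\le0.51$ and $-2e\le h_t\le e$. At every state with two actions, $\kappa\le|A(i)|\le3$, and $A(i)>0$ exactly when $E_{t+1}$ is special at $i$. Moreover $A(c_{t+1})\le-\frac32$.*

**Proof.** Write $h=h_t$, $g=g_t$ and $V_a=1+s(a)\kappa+\pi_ah-g$. For $i\in S_a$, the equation for $h$ says that $h(i)=V_a$ if $E_t$ is standard at $i$, and $h(i)=V_a+A(i)$ otherwise.

*The blocks $S_t$ and $S_{t-1}$.* Let $t'\in\{t,t-1\}$, and write $t'=3\nu+s$ with $s\in\{2,3,4\}$. Then $0\le\nu<2^m$.

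The rule $E_t$ is special at $R_j^s$ exactly when $\nu_j=1$. For $t'=t$ this is decided by $F_j^s$, and for $t'=t-1$ by $\bar X_j^s$. If $\nu_j=1$, neither gate fires at time $t$, so both have the value $V_{t'}=h(o_{t'})$. Hence

$$h(R_j^s)=V_{t'}+\nu_j\eta^22^{j-m}.$$

The extra terms contribute $3\nu\kappa$ to $\pi_{t'}h$. Since $h(c_{t'})=V_{t'}$, we obtain

$$V_{t'}+g=1+t'\kappa+pV_{t'}+(1-p)h(c_{t'-1})\qquad(t'=t,\ t-1).$$

By normalization $V_{t-1}=-1$. The state $c_{t+1}=c_{t-2}$ uses the row $\pi_{t-1}$, so $h(c_{t+1})=V_{t-1}-1=-2$. The two equations now give

$$g=p+(t-1)\kappa\le0.51,\qquad V_t=\kappa':=\frac{\kappa}{1-p}\in[\kappa,2\kappa].$$

*Gates of phase $t$.* A gate of phase $\phi$ has

$$A(\Gamma)=\alpha+\eta\big(\sigma_\Gamma h-h(c_\phi)-2\big).$$

For $\phi\equiv t$ no input fires at time $t$, so $\sigma_\Gamma h=-1$. Thus $A(\Gamma)=-\Delta$, where $\Delta:=\eta(3+\kappa')-\alpha\in[2\eta,4\eta]$. In particular, a gate that fires at time $t$ lies exactly $\Delta$ below the value $V_a$ of its block.

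*Gates of phase $t+1$.* Let $\psi$ be the $\sigma_\Gamma$-mass of the inputs that fire at time $t$. Then $\sigma_\Gamma h=\kappa'-\Delta\psi$, and

$$A(\Gamma)=\alpha+\eta\kappa'-\eta\Delta\psi .$$

If $\psi=0$, this is at least $\alpha$. Otherwise $\psi\ge1/m$, and it is at most $2\alpha-2\eta^2/m\le-\alpha$. By (∗) the sign is the required one.

*Readers.* At most one gate of a reader fires at time $t$. If none does, $A(R_j^s)=\eta^22^{j-m}\ge\kappa$. If one does, $A(R_j^s)=\eta^22^{j-m}-\eta\Delta/2\le-\eta^2/2$. These are the required signs, and in both cases $|A(R_j^s)|\le2\eta^2$.

*The block $S_{t+1}$.* Substituting the values found so far into the definition of $V_{t+1}$ gives

$$(1-2\eta)(V_{t+1}-1)=-3p+6\eta+\xi,\qquad|\xi|\le3\cdot2^m\kappa+2\eta^3\le\eta .$$

Since $\eta\le p/10$ and $p\le\frac12$, it follows that $1-3p\le V_{t+1}\le1-2p$.

*Gates of phase $t-1$.* No input fires at time $t$, so $\sigma_\Gamma h=V_{t+1}$. Hence $A(\Gamma)=\alpha+\eta(V_{t+1}-1)\le-p\eta$.

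*The clock.* We have $A(c_a)=V_{a+1}-V_a-1$. Therefore

$$A(c_{t-1})=\kappa',\qquad A(c_t)\le-2p,\qquad-3\le A(c_{t+1})\le-\tfrac32 .$$

So the special action is preferred only at $c_{t-1}=c_{t+2}$, as $E_{t+1}$ requires.

The bounds $-2e\le h\le e$ and $|A(i)|\le3$ can be read off from the values above. ∎

To obtain the right exponent, the evaluation of $E_t$ must converge at rate $q$, which is faster than the general rate $\delta$.

**Lemma 3.2.** *Let $P=P^{E_t}$ and $C_0=q^{-2}\exp(9/q^3)$. Then $\operatorname{sp}(P^jx)\le C_0\,q^\ell\operatorname{sp}x$ for all $j\ge\ell$ and all $x$.*

**Proof.** Form $P_0$ by replacing each row of $P$ built on $\pi_a$ with $(1-p)[c_{a-1}]+p[c_a]$. This moves mass at most $3\eta$ in each row, so

$$\operatorname{sp}((P-P_0)x)\le6\eta\operatorname{sp}x.$$

In $P_0$ the states $c_{t-1}$ and $c_{t+1}$ have the same row. After one application of $P_0$ their values agree. Each further application multiplies the difference between this common value and the value at $c_t$ by $p$. All rows of $P_0$ are concentrated on the clock, so $\operatorname{sp}(P_0^ix)\le p^{i-2}\operatorname{sp}x$ for all $i\ge0$.

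The seminorm $\|x\|=\sup_{i\ge0}p^{-i}\operatorname{sp}(P_0^ix)$ therefore satisfies

$$\operatorname{sp}x\le\|x\|\le p^{-2}\operatorname{sp}x,\qquad \|P_0x\|\le p\|x\|.$$

Hence

$$\|Px\|\le(p+6\eta p^{-2})\|x\|\le q\,(1+9\eta/q^3)\|x\| .$$

Since $\eta\ell=1$, the assertion follows for $j=\ell$. Further applications of $P$ do not increase the span. ∎

**Proof of Theorem 3.1.** Let $m$ be the largest integer with $84\,C_0\,\ell^3m2^m\le q^{-\ell}$. For large $\ell$ we have $2\le m\le C\ell$ and $2^m\ge c\,q^{-\ell}\ell^{-4}$. This choice gives

$$7C_0q^\ell\le\kappa/4,\qquad1-\beta\le q^\ell\le q\kappa/12 .$$

For the moment start from $v_0=h_3$. We show by induction that

$$\operatorname{sp}(v_n-h_{n+3})\le\kappa/2\qquad(0\le n\le3\cdot2^m-2). \tag{3.1}$$

Suppose (3.1) holds for some $n$, and put $t=n+3$. Then

$$\operatorname{sp}(\beta v_n-h_t)\le\kappa/2+3(1-\beta)<\kappa.$$

So replacing $h_t$ by $\beta v_n$ changes each $A(i)$ by less than $\kappa$. By Lemma 3.1, the unique maximizing rule is $D_n=E_{t+1}$.

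If $n\le3\cdot2^m-3$, put $P=P^{E_{t+1}}$ and $h=h_{t+1}$. Up to a multiple of $e$,

$$v_{n+1}-h=(\beta P)^{\lambda_n}(v_n-h)-(1-\beta)\sum_{i<\lambda_n}\beta^iP^{i+1}h .$$

We have $\operatorname{sp}(v_n-h)\le7$, so by Lemma 3.2 the first term has span at most $\kappa/4$. The second has span at most $3(1-\beta)/q\le\kappa/4$. This proves (3.1).

Now let $n\le2^m$, and let $U_1$ denote the undiscounted version of $U$. By Lemma 3.1, the components of $U_1h_t-h_t-g_te$ lie in $[0,3]$. They are $0$ at the reference states and at least $\frac32$ at $c_{t+1}$. Since $Uv_n=U_1(\beta v_n)$, the number $w_n$ differs from the span of this vector by at most $2\kappa$. This proves a).

The rule that is standard everywhere earns at least 1 per step. The rule $D_n=E_{t+1}$ has gain $g_{t+1}\le0.51$. For $\beta<1$ its return is at most $g_{t+1}/(1-\beta)+\operatorname{sp}h_{t+1}\le0.6/(1-\beta)$ in every state. This proves b).

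Finally, replace $r^k(i)$ by $r^k(i)+\beta p_i^kh_3-h_3(i)+3$, which lies in $[0,8]$, and start from $0$. The iterates become $v_n-h_3$, up to multiples of $e$. The rules $D_n$, the spans $w_n$ and the losses in b) are unchanged. ∎

**Proof of Theorem 1.1.** The upper bound follows from Theorem 2.1 if $H=q^{-\lambda}$, since then $\lambda\le\log_2H$. Otherwise it follows from Lemma 1.2a.

For the lower bound put $\ell=\lfloor\log H/\log(1/q)\rfloor$. Then $\ell\le\lambda$, $1-\beta\le q^\ell$ and $q^{-\ell}\ge qH$. If $\ell$ is large enough for Theorem 3.1, we get $w_n\ge w_0/4>\varepsilon w_0$ for all $n\le c\,q^{-\ell}\ell^{-4}$. Otherwise $H\le C$, and $T\ge1$ suffices. ∎

## § 4. Extensions and remarks

In [1] it is noted that $\lambda$ may vary with the iteration and may depend on its course. Theorems 2.1 and 3.1 both allow this. The first needs only $\lambda_n\le\lambda$, and the second only $\lambda_n\ge\ell$. So no rule for choosing the $\lambda_n$ avoids the slowdown if it keeps them all large.

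For $\beta=1$, Theorem 2.1 says that the bounds on the gain close geometrically under Hajnal's condition alone. For $\beta<1$ and fixed $\lambda$ and $\delta$, it gives a certified $\varepsilon$-optimal rule after $O\big(\log(2+w_0/((1-\beta)\varepsilon))\big)$ iterations.

Theorem 2.1 also covers the stopping times $\tau\equiv k$ of [1]. One regards the decision rules for $k$ steps as the actions of a new problem with discount factor $\beta^k$. Only the $k$-step rows then need to overlap. For stopping times whose expected discount depends on the state, such as that of the Gauss–Seidel procedure, Lemma 1.1 is not available and we make no claim.

Two points remain open. We have not determined the exact power of $\log H$ in Theorem 1.1. We have also not settled the boundary case $\delta=\frac12$. For $\beta=1$ the number of iterations is bounded in $\lambda$ when $\delta<\frac12$, and grows like $(1-\delta)^{-\lambda}$ up to powers of $\lambda$ when $\delta>\frac12$. At $\delta=\frac12$ we prove only the upper bound $C\lambda^C2^\lambda\log(2/\varepsilon)$.
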